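\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\ys}{y_\star}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\title{Voltage Control of the Boost Converter: Global Phase Portrait of the PI Loop
When the Integral Time Is at Least the Load Time Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large-signal behavior of the averaged Boost converter with a resistive load and an
unsaturated PI controller on the output voltage. Fang, Ortega and Gri\~n\'o analyzed this loop by
linearization. We determine the fate of {\em every} trajectory when the gains are positive and the
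integral time is at least the time constant of the load. If the inductor has resistance and the
setpoint is below the largest attainable voltage, the stable manifold of the minimal current
equilibrium divides the state space into two open sets. One is the {\em exact} domain of attraction
of the maximal current equilibrium, and on the other the current and voltage collapse to zero.
Without resistance, convergence is replaced by linear growth of the current. An explicit energy
function identifies, in finite time, the side to which a trajectory belongs. We also show that the
maximal current equilibrium is locally stable for {\em all} positive gains, and that, for positive
gains outside an explicit bounded set, every bounded trajectory whose duty ratio stays in $[0,1]$
converges to an equilibrium. Finally, for a resistive inductor and suitably restricted negative
gains, we give an explicit estimate of the domain of attraction of the minimal current equilibrium.
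\end{abstract}

\section{Introduction}\label{sec1}

The Boost converter is the basic circuit for raising a DC voltage, and a PI loop around its output
is the simplest way to try to regulate it. The resulting system has only three states, but it is hard
to analyze. The plant is {\em bilinear}, and its voltage is a {\em non-minimum phase} output at the
usual operating point. In addition, the resistance of the inductor creates a second operating point
with the same voltage and a larger current, see \cite{FAN}. PI designs for converters with an unstable
zero go back at least to \cite{ALVetal}. Other work obtains large-signal guarantees by changing the
controller, using either nonlinear static voltage feedback \cite{RODetal,CISetal} or a PI that acts on a
passive output reconstructed by an observer \cite{BOBetal}.

The work closest to ours is that of Fang, Ortega and Gri\~n\'o \cite{FOG}, who keep the classical PI,
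with gains $K_P\ge0$ and $K_I>0$. Their Propositions 1 and 2 show that the minimal current equilibrium is
unstable, and that the maximal current one is locally stable when both gains satisfy certain lower bounds.
The domain of attraction is estimated by an ellipsoid of unspecified, sufficiently small, size. They also
report, from simulations, a separatrix between trajectories that collapse and trajectories that do not.
They identify it with the surface on which the stored energy is stationary, and do not analyze it further.

In this article we replace that local description by a {\em global} one, for all positive gains whose
integral time is at least the time constant $C/G$ of the load. Both examples of \cite{FOG} satisfy this
condition. We classify all trajectories in $\rea^3$, bounded or not, which excludes periodic, homoclinic
and chaotic motions. We prove that the separatrix exists, that it is the stable manifold of the minimal current
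equilibrium, and that it differs from the surface proposed in \cite{FOG}. We are not aware of an earlier
classification of this kind for this loop. For the remaining positive gains we prove less. We remove the lower bounds
from the local stability result and, outside a bounded set of gains, we exclude bounded sustained
oscillations with duty ratio in $[0,1]$.

The main observation is that the {\em logarithm of the duty ratio} moves like a damped particle in a
potential. Several ingredients have precedents. The factor $1/u$ appears in passivity-based designs for the
planar converter \cite{RODetal,CISetal}, and our energy contains Volterra's function
$\sigma-1-\ln\sigma$. Describing a stability boundary by stable manifolds, and estimating it by the energy level of a saddle,
is classical \cite{CHIetal}. Finally, for $K_P=0$ and equal damping in both plant states the loop has the form of an induction motor
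model with constant load torque. The nonlocal Lyapunov analysis of such models by Leonov and coworkers
\cite{KONetal,LEO} suggested the construction in Subsection \ref{subsec41}.

Section \ref{sec2} introduces the closed-loop model and establishes its basic properties. The main results are
stated and proved in Section \ref{sec3}. Section \ref{sec4} deals with other gains, and Section \ref{sec5} lists
what remains open. One calculation is deferred to Appendix \ref{appa}.

\section{Closed-loop Model and Some Properties}\label{sec2}

This section prepares the ground for the main results. After recalling the model and its equilibria, we
show that the duty ratio eventually becomes positive. We then construct an energy function on the region where it is
positive, and use this function to partition the state space.

\subsection{The scaled model and the PI controller}

We use the scaled averaged model of \cite{FOG},
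\begin{equation}\label{sys}
\dot x_1=1-d_1x_1-ux_2,\qquad \dot x_2=-d_2x_2+ux_1 .
\end{equation}
Here $x_1=\sqrt{L/C}\,i_L/E$ and $x_2=v_C/E$ are the scaled inductor current and capacitor voltage, $E$ is the source
voltage, and the time unit is $\sqrt{LC}$. The constants $d_1=R\sqrt{C/L}\ge0$ and $d_2=G\sqrt{L/C}>0$ represent
the inductor resistance and the load conductance. The duty ratio $u$ is the fraction of the switching period in which
the inductor feeds the load. As in \cite{FOG}, the model lets it take any real value.

For a setpoint $\ys>0$ and a bias $u_0\in\rea$, the controller is
\begin{equation}\label{pi}
\dot x_c=\ys-x_2,\qquad u=u_0+K_Ix_c+K_P(\ys-x_2),\qquad K_I\ne0 .
\end{equation}
The closed-loop state is $\chi:=(x_1,x_2,x_c)$. With $e:=x_2-\ys$ and $z:=u_0+K_Ix_c$ we have
$\dot z=-K_Ie$ and $u=z-K_Pe$. The stored energy $H:=\frac12|x|^2$ satisfies
\begin{equation}\label{powbal}
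\dot H=x_1-d_1x_1^2-d_2x_2^2 .
\end{equation}
Consequently, all solutions exist for all $t\in\rea$, and $|x(t)|\le|x(0)|+t$ for $t\ge0$. If $d_1>0$,
then $x$ is bounded for $t\ge0$.

\subsection{Equilibria and their local behavior}

Throughout the paper we assume the feasibility condition of \cite{FOG},
\begin{equation}\label{equcon}
4d_1d_2\ys^2<1,
\end{equation}
which is automatic if $d_1=0$. Define
$$
r:=\tfrac12\sqrt{1-4d_1d_2\ys^2},\qquad \bar u^u:=\frac{\frac12+r}{\ys},\qquad \bar u^s:=\frac{\frac12-r}{\ys}.
$$

\begin{fact}[\cite{FOG}]
The equilibria of \eqref{sys}, \eqref{pi} are given by $\bar x_1=d_2\ys/\bar u$, $\bar x_2=\ys$ and $z=u=\bar u$,
where $\bar u$ is a nonzero root of $\ys\bar u^2-\bar u+d_1d_2\ys=0$. The root $\bar u^u$ gives the
minimal current equilibrium $\bar\chi^u$. If $d_1>0$, the root $\bar u^s$ gives the maximal current
equilibrium $\bar\chi^s$.
\end{fact}

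\begin{lemma}\label{lem1}
Let $K_P\ge0$ and $K_I>0$. Then $\bar\chi^u$ is hyperbolic, with one positive eigenvalue and two eigenvalues in the
open left half-plane. If $d_1>0$, then $\bar\chi^s$ is locally exponentially stable.
\end{lemma}

\begin{proof}
In the coordinates $(x_1,x_2,z)$ the Jacobian at an equilibrium is
$$
\begin{bmatrix}-d_1&K_P\ys-\bar u&-\ys\\ \bar u&-d_2-K_P\bar x_1&\bar x_1\\0&-K_I&0\end{bmatrix}.
$$
Put $n:=d_1\bar x_1-\ys\bar u=1-2\ys\bar u$. The characteristic polynomial is
$\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, with
$$
a_2=d_1+d_2+K_P\bar x_1,\qquad a_1=d_1d_2+\bar u^2+K_Pn+K_I\bar x_1,\qquad a_0=K_In .
$$
At $\bar\chi^u$ we have $n=-2r<0$, so there is a root $\lambda_+>0$. The other two roots have product
$-a_0/\lambda_+>0$ and sum $-a_2-\lambda_+<0$, hence negative real parts. At $\bar\chi^s$ we have $n=2r>0$, so all the
coefficients are positive. Moreover $a_1a_2>K_I\bar x_1d_1>K_In=a_0$, and the Routh--Hurwitz test applies.
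\end{proof}

\subsection{Positivity of the duty ratio}

For $K_P\ne0$ define the constants
$$
\mu:=\frac{K_I}{K_P},\qquad \delta:=d_2-\mu,\qquad b:=K_Pd_2\ys .
$$
Since $K_Pe=z-u$, the controller variables obey
\begin{equation}\label{uz}
\dot z=\mu(u-z),\qquad \dot u=b+\delta(z-u)-K_Px_1u .
\end{equation}
The global results are proved under the tuning rule
\begin{equation}\label{gain}
0<K_I\le d_2K_P ,
\end{equation}
which gives $\mu>0$, $b>0$ and $\delta\ge0$. In the original units, it says that the integral time
$\sqrt{LC}\,K_P/K_I$ is at least $C/G$.

\begin{lemma}\label{lem2}
Assume \eqref{gain}. The set $\Omega:=\{\chi\in\rea^3\;|\;u>0,\ z>0\}$ is forward invariant, and
{\em every} trajectory enters it.
\end{lemma}

\begin{proof}
While $u>0$ we have $\dot z\ge-\mu z$, so $z$ cannot reach zero. At a point with $u=0$ and $z\ge0$ we have
$\dot u\ge b>0$. This proves invariance.

Suppose that a trajectory never enters $\Omega$. Whenever $z>0$ we then have $u\le0$, so $\dot z\le-\mu z$.
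Therefore
\begin{equation}\label{zup}
z(t)\le\max\{z(0),0\}\exp(-\mu t).
\end{equation}
It follows that
\begin{equation}\label{intu}
\int_0^tu=\int_0^tz+\frac{z(t)-z(0)}{\mu}
\end{equation}
is bounded from above. On the other hand, the function $Q:=\frac{z^2}{2K_I}-x_1+d_1H$ satisfies
\begin{equation}\label{dotq}
\dot Q=\ys u-(1-d_1x_1)^2-d_1d_2x_2^2-K_Pe^2 .
\end{equation}

\noindent{\bf Case $d_1>0$.} The quantity $d_1d_2x_2^2+K_P(x_2-\ys)^2$ has a positive minimum. Hence
$Q\to-\infty$, which contradicts $Q\ge-1/(2d_1)$.

\noindent{\bf Case $d_1=0$.} Integration of \eqref{dotq} gives
$$
\frac{z^2(t)}{2K_I}+K_P\int_0^te^2-\ys\int_0^tu=Q(0)+x_1(t)-t .
$$
The right side is bounded from above, and each of the three terms on the left is bounded from below. So all three
are bounded, and so is $x_1(t)-t$. By \eqref{intu}, $\int_0^tz$ is bounded, and with \eqref{zup} this gives
$z\in L^1$. As $z$ is bounded, $z\in L^2$. Also $\dot z=-K_Ie\in L^2$, and hence $z\to0$.

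For large $t$ we thus have $b+\delta z\ge b/2$ and $0<\delta+K_Px_1\le2K_Pt$. By \eqref{uz}, $\dot u\ge b/4$ whenever
$u\le b/(8K_Pt)$. So $u>b/(8K_Pt)$ for all large $t$, which contradicts the upper bound on $\int_0^tu$.
\end{proof}

\begin{remark}
For positive gains, \eqref{gain} is also necessary for the invariance of $\Omega$. If $\delta<0$, then $\dot u<0$ at the
points with $u=0$ and $z>b/|\delta|$.
\end{remark}

\subsection{An energy function for the closed loop}

On $\Omega$ define
\begin{equation}\label{w}
\sigma:=\frac zu,\qquad w:=\frac{\dot u}{u}=\frac bu+\delta(\sigma-1)-K_Px_1 .
\end{equation}
The map $\chi\mapsto(w,u,z)$ is a diffeomorphism of $\Omega$ onto $\rea\times(0,\infty)^2$, and
\begin{equation}\label{dotsig}
\dot\sigma=\mu(1-\sigma)-\sigma w .
\end{equation}
Introduce the potential
$$
P(u):=\ln u-\ys u+\frac{d_1d_2\ys}{u},\qquad P'(u)=-\frac{\ys}{u^2}(u-\bar u^s)(u-\bar u^u).
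$$
It increases on $(\bar u^s,\bar u^u)$ and decreases to $-\infty$ on $(\bar u^u,\infty)$. As $u\to0$, it tends to
$+\infty$ if $d_1>0$ and to $-\infty$ if $d_1=0$. Our energy function is
\begin{equation}\label{V}
V:=\frac12w^2+\frac12(z-u)^2+\delta(\mu+d_1)(\sigma-1-\ln\sigma)+K_PP(u).
\end{equation}
Note that $V\ge K_PP(u)$ whenever $0<\mu\le d_2$.

\begin{lemma}\label{lem3}
For all nonzero $K_P$ and $K_I$, the following identity holds in $\Omega$:
\begin{equation}\label{dotV}
\dot V=-\Big(d_1+\frac bu\Big)w^2-\mu(z-u)^2-\frac{\delta}{\sigma}\Big[\dot\sigma^2+d_1\mu(1-\sigma)^2\Big].
\end{equation}
In particular, $\dot V\le0$ under \eqref{gain}.
\end{lemma}

The calculation is given in Appendix \ref{appa}. Under \eqref{gain} the function $V$ is unbounded from below and its sublevel
sets are not compact, so the invariance principle cannot be applied directly. The next lemma takes its place.

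\begin{lemma}\label{lem4}
Assume \eqref{gain} and consider a trajectory in $\Omega$.
\begin{enumerate}[{\bf F1}]
\item If $V$ is bounded from below along it, the trajectory converges to an equilibrium.
\item If $u(t)\to\infty$, the trajectory {\em collapses}, by which we mean that
\begin{equation}\label{col}
x(t)\to0,\qquad x_c(t)/t\to\ys .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
To prove {\bf F1}, let $V_\infty$ be the finite limit of $V$ and choose $t_j\to\infty$ with $\dot V(t_j)\to0$.
By \eqref{dotV}, along this sequence
$$
w^2/u\to0,\qquad z-u\to0,\qquad \delta\dot\sigma^2/\sigma\to0 .
$$
Passing to a subsequence, we may assume $u(t_j)\to u_\infty\in[0,\infty]$.

If $u_\infty=\infty$, then $\sigma\to1$ and $w^2=o(u)$. Thus $V=-K_P\ys u+o(u)\to-\infty$, which is impossible.

If $u_\infty=0$, then $w\to0$, $z\to0$ and $\sigma w^2=zw^2/u\to0$. By \eqref{dotsig},
$$
\delta\mu^2\frac{(1-\sigma)^2}{\sigma}\le2\delta\frac{\dot\sigma^2}{\sigma}+2\delta\sigma w^2\to0 .
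$$
So either $\delta=0$ or $\sigma\to1$, and in both cases $V-K_PP(u)\to0$. This is impossible too, because $|P(u)|\to\infty$.

Hence $0<u_\infty<\infty$, and $(w,u,z)=(0,u_\infty,u_\infty)$ is an $\omega$-limit point in $\Omega$. The forward
orbit of any $\omega$-limit point in $\Omega$ consists of $\omega$-limit points in $\Omega$, so $V\equiv V_\infty$ on it.
By \eqref{dotV}, $w\equiv0$ and $z\equiv u$ on this orbit, so it is an equilibrium. If the trajectory did not converge
to the equilibrium just found, it would cross a small sphere around it at arbitrarily large times. That would produce an
$\omega$-limit point in $\Omega$ that is not an equilibrium. Claim {\bf F1} follows.

To prove {\bf F2}, consider $W:=H-\frac1{K_P}\ln\sigma$. From $\dot z=-K_Ie$ and $\dot u=-K_Ie-K_P\dot x_2$ we get
$$
\frac1{K_P}\frac{d}{dt}\ln\sigma=x_1-\frac{d_2x_2}{u}+\frac{K_Ie^2}{uz}.
$$
Together with \eqref{powbal}, this yields
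\begin{equation}\label{dotW}
\dot W\le-d_2x_2^2+\frac{d_2x_2}{u}\le-\frac{d_2}{2}x_2^2+\frac{d_2}{2u^2}.
\end{equation}
Since $\ln\sigma\le\sigma-1=K_Pe/u\le K_Px_2/u$, we also have
\begin{equation}\label{lowW}
W\ge H-\frac{x_2}{u}\ge\frac H2-\frac1{u^2}.
\end{equation}
As $u\to\infty$, these two bounds give $\int_0^tx_2^2=o(t)$. By the Cauchy--Schwarz inequality, $\int_0^tx_2=o(t)$.
Therefore $x_c(t)/t\to\ys$ and $\int_0^te^2=\ys^2t+o(t)$. For large $t$ we have $u\ge1$, so \eqref{dotV} gives
$$
-K_P\ys u\le K_PP(u)\le V\le V|_{t=0}-\mu K_P^2\int_0^te^2 .
$$
Thus $u\ge K_I\ys t-o(t)$, and $u^{-2}$ is integrable. Now \eqref{dotW} and \eqref{lowW} show that $W$ has a finite
limit and that $x$ is bounded. Then $\sigma\to1$, and $H$ has a limit $H_\infty$. Since $x$ and $\dot z$ are bounded and $z\to\infty$,
$$
\frac{d}{dt}\Big(\frac{x_1x_2}{z}\Big)=\frac uz(x_1^2-x_2^2)+O(1/z)=x_1^2-x_2^2+o(1).
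$$
Integrating, we obtain $\int_0^tx_1^2=o(t)$. So $\int_0^tH=o(t)$, which forces $H_\infty=0$.
\end{proof}

\subsection{The separatrix}

Let $V^u:=K_PP(\bar u^u)$ be the energy of the saddle $\bar\chi^u$, and define the explicit sets
\begin{equation}\label{D}
\cD_-:=\{\chi\in\Omega\;|\;V<V^u,\ u<\bar u^u\},\qquad
\cD_+:=\{\chi\in\Omega\;|\;V<V^u,\ u>\bar u^u\}.
\end{equation}
Denote by $\cR_\pm$ the set of initial states whose trajectory enters $\cD_\pm$. Denote by $\cW$ the stable
manifold of $\bar\chi^u$, that is, the set of initial states whose trajectory converges to $\bar\chi^u$.

\begin{lemma}\label{lem5}
Assume \eqref{gain}.
\begin{enumerate}[{\bf S1}]
\item The sets $\cD_\pm$ are forward invariant, the sets $\cR_\pm$ are nonempty, open and connected, and $\rea^3$ is the
disjoint union of $\cR_-$, $\cW$ and $\cR_+$.
\item The set $\cW$ is a closed, smoothly embedded surface diffeomorphic to $\rea^2$, and
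$\partial\cR_-=\partial\cR_+=\cW$. Each of $\cD_-$ and $\cD_+$ contains one branch of the local unstable manifold of $\bar\chi^u$.
\item Every trajectory starting in $\cR_+$ collapses.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $V\ge K_PP(u)$, the inequality $V<V^u$ excludes $u=\bar u^u$. Lemmas \ref{lem2} and \ref{lem3} then show that
the disjoint open sets $\cD_\pm$ are forward invariant. For fixed $u$, moving $w$ to $0$ and $z$ to $u$ does not increase $V$.
Hence each of these sets deforms onto its intersection with the line $\{w=0,\ z=u\}$, which is a nonempty interval by the shape of $P$.
So $\cD_\pm$ are connected, and $\cR_\pm$ are open and connected.

A trajectory in $\cD_\pm$ cannot converge to $\bar\chi^u$, since its energy stays below a level smaller than $V^u$. A trajectory that never
enters $\cD_\pm$ still enters $\Omega$, where it has $V\ge V^u$. By {\bf F1} it converges to an equilibrium. This must be
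$\bar\chi^u$, because $P(\bar u^s)<P(\bar u^u)$ when $d_1>0$. This proves {\bf S1}.

For {\bf S2} we use two standard theorems on a hyperbolic equilibrium of a smooth complete flow \cite{PALMEL}. Its stable and
unstable manifolds are injectively immersed Euclidean spaces, tangent to the corresponding eigenspaces, whose local pieces are
embedded discs. Near the equilibrium, the flow is topologically conjugate to its linearization (Hartman--Grobman).

The eigenvector for $\lambda_+$ has a nonzero $u$-component. Otherwise, the linearization of the first equation in \eqref{uz} would
make its $z$-component zero, and that of the second would make its $x_1$-component zero. So $u-\bar u^u$ has opposite signs on the
two branches of the local unstable manifold. On both branches $V<V^u$, because $V$ tends to $V^u$ in backward time and is constant
only along equilibria. Thus one branch lies in $\cD_-$ and the other in $\cD_+$.

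Take Hartman--Grobman coordinates $(\xi,\zeta)\in\rea\times\rea^2$ in which $\dot\xi=\lambda_+\xi$ and $|\zeta|$ decreases to zero. Orient
$\xi$ so that $(\pm\epsilon,0)\in\cD_\pm$ for a small $\epsilon>0$. For small $\epsilon'>0$ the discs
$\{\xi=\pm\epsilon,\ |\zeta|<\epsilon'\}$ also lie in $\cD_\pm$. Inside the box $\{|\xi|<\epsilon,\ |\zeta|<\epsilon'\}$ we therefore have
$$
\cR_\pm=\{\pm\xi>0\},\qquad \cW=\{\xi=0\}.
$$
In this box, then, $\cW$ coincides with the local stable manifold and lies in the boundary of both $\cR_-$ and $\cR_+$. The flow preserves the three sets and
carries every point of $\cW$ into the box. So $\cW$ is embedded, and lies in both boundaries, at all of its points. By {\bf S1}, it is closed and
contains both boundaries. This proves {\bf S2}.

Finally, a trajectory in $\cD_+$ converges neither to $\bar\chi^u$ nor, since $u>\bar u^u>\bar u^s$, to $\bar\chi^s$. By {\bf F1},
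$V\to-\infty$, and so $P(u)\to-\infty$. As $u>\bar u^u$, this means $u\to\infty$, and {\bf F2} gives {\bf S3}.
\end{proof}

\section{Main Results: Global Behavior of the Voltage PI Loop}\label{sec3}

We now give the phase portrait, first for $d_1=0$ and then for $d_1>0$. Each result is illustrated on the
corresponding example of \cite{FOG}.

\subsection{PI control with $d_1=0$: collapse or current runaway}

\subsubsection{Classification of the trajectories}

\begin{proposition}\label{pro1}
Consider the closed loop \eqref{sys}, \eqref{pi} with $d_1=0$, any $u_0\in\rea$ and $0<K_I\le d_2K_P$. The stable manifold
$\cW$ of its unique equilibrium is a closed embedded plane, and $\rea^3\setminus\cW$ has exactly two components, $\cR_-$ and $\cR_+$.
\begin{enumerate}[{\bf P1}]
\item Every trajectory starting in $\cR_+$ enters $\cD_+$ and collapses as in \eqref{col}.
\item Every trajectory starting in $\cR_-$ enters $\cD_-$ and satisfies
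$$
x_1(t)/t\to1,\qquad x_2(t)\to\ys,\qquad u(t)\to0 .
$$
\end{enumerate}
In particular, a trajectory is bounded for $t\ge0$ if and only if it lies in $\cW$.
\end{proposition}

\begin{proof}
In view of Lemma \ref{lem5}, only the limits in {\bf P2} need proof. A trajectory in $\cD_-$ does not converge to the unique
equilibrium, so $V\to-\infty$ by {\bf F1}. Then $P(u)\to-\infty$ with $u<\bar u^u$, and hence $u\to0$. From
$\dot z=\mu(u-z)$ we get $z\to0$. Therefore $e=(z-u)/K_P\to0$ and $\dot x_1=1-ux_2\to1$.
\end{proof}

\begin{remark}\label{rem2}
The separatrix suggested in \cite{FOG}, both for $d_1=0$ and for $d_1>0$, is the surface $\{\dot H=0\}$, whose equation does not involve $x_c$.
Under \eqref{gain}, no such surface can be the separatrix. Indeed, fix $x$ and let $x_c\to\infty$. Then $z-u$ is constant,
$\sigma\to1$, $w\to-K_Px_1$ and $P(u)\to-\infty$, so $\chi\in\cD_+$ for large $x_c$. Thus {\em every} plant state collapses if the initial
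integrator state is large enough.
\end{remark}

\subsubsection{Example}

The first example of \cite{FOG} has $\ys=2$, $d_2=1$, $K_I=1$, $K_P=2$ and $u_0=\frac12$. It satisfies \eqref{gain}, and
$V^u=-2-2\ln2\approx-3.39$. At $\chi=(4.1,\,2,\,9.5)$ we have $\dot H>0$, which is the side on which \cite{FOG} reports a divergent
current. However, at this point $u=z=10$, $w=-7.8$ and $V\approx-4.97$. So the point lies in $\cD_+$, and its trajectory collapses.

The sign of $\dot H$ does give the right prediction on the curve
$$
\Gamma:=\{\chi\;|\;x_1>0,\ x_2=\ys,\ u=d_2\ys/x_1\},
$$
where $V=K_PP(u)$. Its points with $x_1<d_2\ys^2$ belong to $\cD_+$, and those with $x_1>d_2\ys^2$ belong to $\cD_-$.

\subsection{PI control with $d_1>0$: the exact domain of attraction}

\subsubsection{Classification of the trajectories}

\begin{proposition}\label{pro2}
Consider the closed loop \eqref{sys}, \eqref{pi} with $d_1>0$, the feasibility condition \eqref{equcon} and any $u_0\in\rea$.
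\begin{enumerate}[{\bf C1}]
\item For {\em all} $K_P\ge0$ and $K_I>0$, the equilibrium $\bar\chi^s$ is locally exponentially stable, and $\bar\chi^u$ is a
hyperbolic saddle with a two-dimensional stable manifold $\cW$.
\end{enumerate}
If, in addition, $K_I\le d_2K_P$, then the following claims hold.
\begin{enumerate}[{\bf C1}]
\setcounter{enumi}{1}
\item $\cW$ is a closed embedded plane. Its complement has exactly two components, $\cR_-$ and $\cR_+$, and $\cW$ is the boundary of each.
\item The domain of attraction of $\bar\chi^s$ is {\em exactly} $\cR_-$. Every trajectory starting in $\cR_+$ collapses as in \eqref{col}.
\item A trajectory converges to $\bar\chi^s$ if and only if it enters the set $\cD_-$ of \eqref{D}, and it collapses if and only if it enters
$\cD_+$. The set $\cD_-$ is a bounded, forward invariant neighborhood of $\bar\chi^s$ with $\bar\chi^u$ on its boundary.
\item One branch of the unstable manifold of $\bar\chi^u$ converges to $\bar\chi^s$ and the other collapses. There are no nonconstant periodic
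orbits and no homoclinic orbits.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim {\bf C1} is Lemma \ref{lem1}, and {\bf C2} follows from {\bf S1} and {\bf S2}.

Since $d_1>0$, the minimum of $P$ on $(0,\bar u^u]$ is $P(\bar u^s)$. So $V$ is bounded from below on $\cD_-$, and by {\bf F1} every
trajectory in $\cD_-$ converges to an equilibrium. By {\bf S1} the limit is not $\bar\chi^u$, so it is $\bar\chi^s$. Trajectories in $\cW$ converge to
$\bar\chi^u$, and those in $\cR_+$ collapse by {\bf S3}. This proves {\bf C3} and the first sentence of {\bf C4}.

On $\cD_-$ we have $P(u)<P(\bar u^u)$, so $u$ is bounded away from zero. By \eqref{V}, $w$ and $z-u$ are bounded there, and by \eqref{w}
so is $x_1$. Hence $\cD_-$ is bounded. It is open and contains the points $(w,u,z)=(0,u,u)$ with $\bar u^s\le u<\bar u^u$, which completes {\bf C4}.

The first sentence of {\bf C5} follows from {\bf S2} and {\bf C3}. It excludes orbits homoclinic to $\bar\chi^u$, and the stable equilibrium
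$\bar\chi^s$ has none. Nonconstant periodic orbits are excluded because every trajectory converges or collapses.
\end{proof}

\begin{remark}
Claim {\bf C1} removes the sufficient conditions $K_P\ge\frac12d_1^2$ and $K_I\ge\frac{5d_1}{16\ys^2}$ of \cite[Proposition 2]{FOG}. Under \eqref{gain},
claims {\bf C3} and {\bf C4} replace the small ellipsoid given there. The level $V^u$ cannot be raised: for $c>V^u$, the component of
$\{V<c\}$ that contains $\bar\chi^s$ also contains $\bar\chi^u$.
\end{remark}

\subsubsection{Example}

The second example of \cite{FOG} has $\ys=1$, $d_1=\frac14$, $d_2=\frac34$, $K_I=1$ and $K_P=2$, and it also satisfies \eqref{gain}. Here
$\bar u^s=\frac14$, $\bar u^u=\frac34$, the equilibrium currents are $3$ and $1$, and
$$
V=\frac12w^2+\frac12(z-u)^2+\frac3{16}(\sigma-1-\ln\sigma)+2\ln u-2u+\frac{3}{8u},\qquad V^u\approx-1.575 .
$$
At the point of $\Gamma$ with $x_1=5$ we have $V\approx-1.594$. Hence all points of $\Gamma$ with $1<x_1\le5$ are attracted to
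$\bar\chi^s$, while all those with $0<x_1<1$ collapse.

\section{PI Control with Other Gains}\label{sec4}

This section contains two partial results for gains that violate \eqref{gain}. The first concerns faster integral action, and the second
concerns negative gains.

\subsection{Faster integral action: absence of sustained oscillations}\label{subsec41}

When $K_I>d_2K_P$ the duty ratio can pass from positive to negative values. We restrict attention to the trajectories that a converter
can follow, and call a trajectory {\em admissible} if it is bounded for $t\ge0$ and $u(t)\in[0,1]$ for all large $t$. If $d_1>0$,
boundedness follows from the condition on $u$, by \eqref{powbal} and $z=u+K_Pe$.

\begin{proposition}\label{pro3}
Consider the closed loop \eqref{sys}, \eqref{pi} with $d_1\ge0$, \eqref{equcon}, $K_P\ge0$ and $K_I>0$. Put $k:=K_I+\sqrt{d_2K_IK_P}$. If
\begin{equation}\label{gain2}
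K_P<4k(k\ys+d_1),
\end{equation}
then every admissible trajectory converges to an equilibrium.
\end{proposition}

\begin{proof}
Define
$$
q:=x_1-\frac{u^2}{2k},\qquad \eta:=\sqrt{K_P}\,\dot e-\sqrt{d_2K_I}\,e,\qquad h(q,u):=1-d_1q-\ys u-\frac{d_1u^2}{2k}.
$$
Using $\dot u=-K_Ie-K_P\dot e$ and $ux_1-d_2\ys=\dot e+d_2e$, we find
\begin{equation}\label{qeta}
\dot q=h(q,u)+\frac{\sqrt{K_P}}{k}\,u\eta,\qquad (ux_1-d_2\ys)\dot u=-\eta^2-\frac{k^2}{K_I}e\dot e .
\end{equation}
The function $h(q,\cdot)$ is strictly decreasing on $[0,1]$. Let $\nu=\nu(q)$ be the unique point of $[0,1]$ that minimizes
$|h(q,\cdot)|$. It is continuous in $q$, equals $1$ if $h(q,\nu)>0$, and equals $0$ if $h(q,\nu)<0$.
Put $s:=\frac12(u^2-\nu^2)$. For $u\in[0,1]$ we then have $s\,h(q,\nu)\le0$ and $s(u-\nu)\ge s^2$. Therefore
\begin{equation}\label{sh}
s\,h(q,u)\le s\,[h(q,u)-h(q,\nu)]=-\ys s(u-\nu)-\frac{d_1}{k}s^2\le-\Big(\ys+\frac{d_1}{k}\Big)s^2 .
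\end{equation}
Consider the $C^1$ function
$$
U(e,u,q):=\frac{k^2}{2K_I}e^2+\frac12qu^2+\frac{u^4}{8k}-d_2\ys u-\frac12\int_0^q\nu^2(p)\,dp .
$$
Its partial derivatives are $\partial_uU=ux_1-d_2\ys$ and $\partial_qU=s$. By \eqref{qeta} and \eqref{sh}, for $u\in[0,1]$,
$$
\dot U\le-\eta^2+\frac{\sqrt{K_P}}{k}|s||\eta|-\Big(\ys+\frac{d_1}{k}\Big)s^2 .
$$
Condition \eqref{gain2} makes the right side negative definite in $(\eta,s)$.

The $\omega$-limit set of an admissible trajectory is compact, connected, invariant and contained in $\{0\le u\le1\}$, and $U$ is
constant on it. So $\eta\equiv0$ on this set. If $K_P=0$, this means $e\equiv0$. If $K_P>0$, it means $\dot e=\sqrt{d_2K_I/K_P}\,e$, and
boundedness again gives $e\equiv0$. Along each orbit in the set, $z$ and $u$ are then constant, and $ux_1=d_2\ys$ shows that $x_1$ is constant too. The set
thus consists of equilibria and, being connected, it is a single one.
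\end{proof}

\begin{corollary}\label{cor1}
Let $d_1\ge0$, $K_P\ge0$ and $K_I>0$, and assume \eqref{equcon}. Every admissible trajectory converges to an equilibrium, except possibly when
\begin{equation}\label{box}
0<K_P<\frac{1-8d_1d_2}{16d_2^2\ys}\quad\mbox{and}\quad d_2K_P<K_I<\frac1{4d_2\ys}.
\end{equation}
\end{corollary}

\begin{proof}
By Propositions \ref{pro1}--\ref{pro3}, we only need to consider gains with $K_I>d_2K_P$ and $K_P\ge4k(k\ys+d_1)$. For these gains $K_P>0$.
Substituting $k>2d_2K_P$ in the second inequality gives the upper bound on $K_P$. Substituting $k^2>d_2K_IK_P$ gives the upper bound on $K_I$.
\end{proof}

\begin{remark}
The corollary covers pure integral control with any positive gain. It covers all $K_P\ge0$ and $K_I>0$ when $d_1d_2\ge\frac18$, as is the case in the
second example above.
\end{remark}

\subsection{Negative gains: a domain of attraction for the minimal current equilibrium}

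At $\bar\chi^u$ we have $a_0=-2rK_I$, so the instability of this equilibrium depends on the sign chosen for $K_I$. That a PI can stabilize
the usual operating point is known, see \cite{ALVetal}. We add an explicit region of convergence. Reversing the sign of both gains turns the
potential $K_PP$ upside down and leaves \eqref{dotV} valid.

\begin{proposition}\label{pro4}
Consider the closed loop \eqref{sys}, \eqref{pi} with $d_1>0$ and \eqref{equcon}. Let $K_P<0$ and $K_I<0$ satisfy
$|K_I|\le d_2|K_P|$ and $|K_P|d_2\ys<d_1\bar u^u$. Put $u_m:=\max\{\bar u^s,\,|b|/d_1\}$. Then $\bar\chi^u$ is asymptotically stable, and it
attracts every point of its forward invariant neighborhood
$$
\cD:=\{\chi\in\Omega\;|\;u>u_m,\ V<K_PP(u_m)\}.
$$
\end{proposition}

\begin{proof}
The assumptions give $0<\mu\le d_2$ and $u_m<\bar u^u$. The function $K_PP$ decreases on $[u_m,\bar u^u]$ and then increases to $+\infty$. So
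$\bar\chi^u\in\cD$ is a strict local minimum of $V$, and $\cD$ is bounded. For $u>u_m$ we have $d_1+b/u>0$. Hence $\dot V\le0$ there, with
equality only if $w=0$ and $z=u$.

Along a trajectory starting in $\cD$, the bound $K_PP(u)\le V|_{t=0}<K_PP(u_m)$ keeps $u$ away from $u_m$, and \eqref{uz} gives
$z\ge\min\{z(0),u_m\}$. The trajectory thus remains in a compact subset of $\cD$. By the invariance principle it converges to an equilibrium
in $\cD$, and the only one is $\bar\chi^u$.
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec5}

For $0<K_I\le d_2K_P$ and a setpoint satisfying \eqref{equcon}, the behavior of the averaged Boost converter under voltage PI control is decided by one
surface, the stable manifold of the minimal current equilibrium. On one side of it the converter collapses. On the other it settles at the maximal current
equilibrium if $R>0$, and its current grows linearly if $R=0$.

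We have not obtained the full phase portrait for $K_I>d_2K_P$. In that range Corollary \ref{cor1} leaves out the gains in \eqref{box}, as well as the
trajectories that are not admissible, and we do not know whether periodic orbits can occur in these cases. For negative gains, Proposition \ref{pro4}
gives only an inner estimate of the domain of attraction. Saturated controllers and constant power loads are natural next cases to study.

\appendix
\section{Computation of $\dot V$}\label{appa}

By \eqref{sys} and $K_Px_2=K_P\ys+z-u$,
$$
K_P\dot x_1=K_P(1-\ys u)-d_1K_Px_1-u(z-u).
$$
Differentiating \eqref{w} gives $\dot w=-\frac buw+\delta\dot\sigma-K_P\dot x_1$. We substitute \eqref{dotsig} and
$K_Px_1=\frac bu+\delta(\sigma-1)-w$, and use $K_PuP'(u)=K_P(1-\ys u)-d_1b/u$. The result is the oscillator equation for $\ln u$,
$$
\dot w=-\Big(d_1+\frac bu+\delta\sigma\Big)w-K_PuP'(u)+u(z-u)+\delta(\mu-d_1)(1-\sigma).
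$$
For the other terms of \eqref{V} we have
\begin{align*}
\frac{d}{dt}\,\frac12(z-u)^2&=-\mu(z-u)^2-u(z-u)w,\\
\frac{d}{dt}(\sigma-1-\ln\sigma)&=(1-\sigma)w-\mu\frac{(1-\sigma)^2}{\sigma},\\
\frac{d}{dt}P(u)&=uP'(u)w .
\end{align*}
In the weighted sum the terms $K_PuP'(u)w$ and $u(z-u)w$ cancel, leaving
$$
\dot V=-\Big(d_1+\frac bu\Big)w^2-\mu(z-u)^2
-\frac\delta\sigma\Big[\sigma^2w^2-2\mu\sigma(1-\sigma)w+\mu(\mu+d_1)(1-\sigma)^2\Big].
$$
By \eqref{dotsig} the bracket equals $\dot\sigma^2+d_1\mu(1-\sigma)^2$. This proves Lemma \ref{lem3}.

\end{document}
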